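# Marchenko-Pastur form of the spectral density in the double-scaled Wishart-Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wishart-Sachdev-Ye-Kitaev (WSYK) Hamiltonian $W=L^\dagger L$ with a single charge in the double-scaling limit. Its moments are restricted sums over chord diagrams for which no summation formula is known. For every fixed crossing weight $-1<Q<1$, in both the circular and the elliptic model, we prove that the exact density is a Marchenko-Pastur density times a strictly positive function, analytic up to and including both edges. The spectrum is therefore one band, with an $E^{-1/2}$ hard edge and a square-root soft edge. We also treat finitely many types of chords with arbitrary fixed weights $|Q_{ij}|<1$. A sum of the corresponding Hamiltonians has a semicircle density times a positive analytic function. Any Hermitian polynomial in them has a spectral measure with finitely many singular points, each described by a convergent Puiseux series. The proofs rest on a closed quadratic equation for the resolvent. We do not obtain closed formulas for the analytic factor or the position of the soft edge.

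## I. Introduction

The Sachdev-Ye-Kitaev (SYK) model [1], with $N$ Majorana fermions and random $\hat q$-body couplings, is one of the few strongly interacting systems with an exactly computable spectral density. In the double-scaling limit $\hat q\propto\sqrt N$, its moments count perfect matchings with a weight $Q$ per crossing, and its density is the $Q$-Hermite weight [2]. This solution requires the Hamiltonian to be a function of a single SYK operator.

Sá and García-García [3] introduced a basic model outside this class, $W=L^\dagger L$, where $L$ is an SYK operator with complex couplings. For circular couplings, only matchings that join each $L$ to an $L^\dagger$ contribute. They approximated the resulting sum by a different crossing statistic and arrived at a $Q$-Laguerre weight, which is a Marchenko-Pastur density times a correction. As they point out, this approximation already differs from the true density in the fourth moment. They left elliptic couplings open.

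The limiting charge is known in operator algebras as the $q$-circular element [4]. Blitvić [5] studied its norm through the same restricted matchings and showed that they behave much worse than unrestricted ones. A similar difficulty arises for a sum of SYK Hamiltonians of different orders, which has been analyzed semiclassically [6].

For $Q=0$, resolvents of polynomials are algebraic [8], and the Dyson equation gives a detailed theory of edges and cusps [9]. For small $|Q|$, the model is a perturbation of the free one [10]. For all $|Q|<1$, the closest result we know is due to Miyagawa and Speicher [11]. They constructed conjugate variables, which imply that nonconstant polynomials have no atoms and have Hölder continuous distribution functions. This determines neither the edge exponents nor the analyticity of the density.

In this paper, we prove that the Marchenko-Pastur form suggested by Ref. [3] is exact for all fixed $|Q|<1$, although the $Q$-Laguerre factor is not. There are three steps.

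1. The Hamiltonian on the chord Hilbert space is self-similar up to an exponentially localized error. This gives a closed equation for the resolvent, which reduces locally to finitely many analytic equations. Hence all singularities are of Puiseux type.
2. A flux inequality removes all singularities where the density is positive and fixes the form of the soft edge.
3. A winding number quantizes the integrated density at any zero of the density. This leaves only a zero at the hard edge, which we exclude directly.

The first step applies to every polynomial Hamiltonian, including the WSYK model with several charges. All results concern the limit $N\to\infty$ at fixed crossing weights.

## II. The double-scaled WSYK model

Fix $d<\infty$ and a real symmetric matrix $(Q_{ij})$ with $|Q_{ij}|\le\kappa$, where $0<\kappa<1$. The chord Hilbert space $\mathcal F=\bigoplus_n\mathcal F_n$ is spanned by vectors $e_w$, with $w$ a word in the letters $1,\dots,d$. The degree $n$ is the length of the word, $\hat n$ is the degree operator, $P_n$ projects onto $\mathcal F_n$, and $\Omega$ is the empty word. The inner product, linear in its second argument, is fixed by $\|\Omega\|=1$ and

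$$a_j^\dagger e_w=e_{jw},\qquad a_j\Omega=0,\qquad a_ia_j^\dagger=\delta_{ij}+Q_{ij}a_j^\dagger a_i .$$

Put $s_j=a_j+a_j^\dagger$. Let $\mathcal A$ be the $C^*$-algebra they generate and $\tau(y)=\langle\Omega,y\Omega\rangle$. We identify a polynomial $y$ with the vector $y\Omega$.

Suppose $\hat q\le N/2$ has fixed parity and $\hat q^2/N\to\alpha>0$. Then the averaged joint moments of independent normalized SYK Hamiltonians converge to those of the $s_j$, with all $Q_{ij}=Q=(-1)^{\hat q}e^{-2\alpha}$ [7, Theorem 3.1]. Thus the averaged spectral measure of the normalized WSYK model converges weakly to that of

$$W=L^\dagger L,\qquad L=\frac{s_1+\mathrm i k s_2}{\sqrt{1+k^2}},\qquad Q_{ij}\equiv Q .\tag{1}$$

The model is circular for $k=1$ and elliptic for $0<k<1$.

**Theorem 1.** *Let $-1<Q<1$ and $0<k\le1$. There are $E_0>0$ and a function $h$, real analytic and strictly positive on a neighborhood of $[0,E_0]$, such that the spectral measure of $W$ has the density*

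$$\varrho_W(E)=\frac{2}{\pi E_0}\sqrt{\frac{E_0-E}{E}}\;h(E),\qquad 0<E\le E_0 .$$

In particular, $\tau(W^n)\sim\pi^{-1/2}h(E_0)\,E_0^n\,n^{-3/2}$. For $k=1$, this gives the asymptotics of the restricted crossing sums of Refs. [3,5].

The next two theorems allow any $(Q_{ij})$ as above.

**Theorem 2.** *For real $\lambda_j$, not all zero, $\sum_j\lambda_js_j$ has a density $\sqrt{x_0^2-x^2}\,h(x)$ on an interval $[-x_0,x_0]$, with $h$ real analytic and strictly positive on a neighborhood of that interval.*

**Theorem 3.** *Let $\mathcal P$ be a Hermitian matrix of polynomials in the $s_j$, and $g(z)=\operatorname{tr}\tau[(z-\mathcal P)^{-1}]$, with $\operatorname{tr}$ normalized. For every real $x$ there are an integer $m\ge1$ and a function $f$, meromorphic at $0$, such that*

$$g(z)=f\big((z-x)^{1/m}\big)$$

*for $z$ near $x$ with $\operatorname{Im}z>0$. Consequently, the spectral measure consists of finitely many atoms and a density supported on finitely many intervals. The density is real analytic outside a finite set, where it has convergent one-sided Puiseux expansions.*

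We will use the operators

$$r_j^\dagger e_w=e_{wj},\qquad \chi_ie_{wj}=\delta_{ij}e_w,\quad \chi_i\Omega=0,\qquad D_je_w=\prod_aQ_{jw_a}\,e_w .$$

Words with different letter content are orthogonal, so $D_j$ is Hermitian and $\|D_jP_n\|\le\kappa^n$. On words one checks

$$[s_j,r_i^\dagger]=\delta_{ij}D_j,\qquad r_jr_i^\dagger=\delta_{ij}+Q_{ij}r_i^\dagger r_j,\qquad D_jr_i^\dagger=Q_{ij}r_i^\dagger D_j .\tag{2}$$

We quote four facts. Here and below, $C$ denotes a constant independent of the degrees involved.

- **(F1)** The inner product is positive definite, $a_j$ and $r_j$ are bounded, and $\tau$ is a faithful trace [12].
- **(F2)** The $\chi_i$ are bounded [13, Theorem 1].
- **(F3)** Concatenation $\mathcal F_m\otimes\mathcal F_n\to\mathcal F_{m+n}$ has norm at most $C$. A polynomial with $y\Omega\in\mathcal F_n$ satisfies $\|y\|\le C(n+1)\|y\Omega\|$ [14].
- **(F4)** For $0\le t\le1$, the rule $T_t(y)\Omega=t^{\hat n}y\Omega$ defines a unital completely positive map on $\mathcal A$ [15].

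## III. A closed equation for the resolvent

A *pencil* is an operator $\mathcal L=b-\sum_jA_j\otimes s_j$ on $\mathcal E=\mathbb C^p\otimes\mathcal F$, where $b$ and $A_j$ are complex $p\times p$ matrices. If it is invertible, we write $G=\mathcal L^{-1}$.

Let $\phi$ range over the functionals $y\mapsto\langle\xi,y\Omega\rangle$, with $\xi$ a unit vector in some $\mathcal F_n$. We apply $\phi$ and $\tau$ to matrices entrywise and set

$$|Y|=\sup_\phi\|\phi(Y)\| .$$

For a scalar entry this is $|y|=\sup_n\|P_ny\Omega\|$. For $Y\in M_p(\mathcal A)$ and $\xi\in P_n\mathcal E$,

$$\|P_mYP_n\|\le C(m+n+1)^2|Y|,\tag{3}$$

$$\langle\xi,Y\xi\rangle\le C(n+1)^2\|\xi\|^2\operatorname{Tr}\tau(Y)\qquad\text{if }Y\ge0 .\tag{4}$$

Indeed, for columns of polynomials, $\langle y\Omega,Yy'\Omega\rangle=\operatorname{Tr}\tau(Yy'y^\dagger)$. If their degrees are $m$ and $n$, then $y'y^\dagger$ has degree at most $m+n$. Bounding its $L^2$ norm and its operator norm by (F3) gives (3) and (4), respectively.

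### A. A quadratic bound

Define the difference quotient by $\partial_i1=0$ and $\partial_i(s_jy)=\delta_{ij}1\otimes y+(s_j\otimes1)\partial_iy$. The following estimate is proved in Appendix A. Its uniformity in $m$ and $n$ is essential.

**Lemma 1.** *There is a summable sequence $c_l$ such that, for all $m,n$ and all polynomials $y$,*

$$\|(P_m\otimes P_n)\partial_iy\|\le\sum_{l\ge0}c_l\|P_{m+n+1+2l}\,y\| .$$

By Minkowski's inequality, $\partial_{i,n}=(1\otimes P_n)\partial_i$ extends to $\mathcal F$ with norm at most $C$. It annihilates vectors of degree at most $n$. By continuity, for all $\psi\in\mathcal E$,

$$\partial_{i,n}\mathcal L\psi=(\mathcal L\otimes1)\partial_{i,n}\psi-\Omega\otimes A_iP_n\psi .$$

Hence, if $\zeta$ has degree at most $n$,

$$\partial_{i,n}G\zeta=(G\otimes1)(\Omega\otimes A_iP_nG\zeta).\tag{5}$$

Taking $\zeta$ of degree zero and using Lemma 1 again, we get

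$$\big|\,[\phi(G)A_i\phi'(G)]_{ab}\,\big|\le C|G_{ab}|\tag{6}$$

for all $\phi,\phi'$. The constant does not depend on the pencil.

### B. Self-similarity

By (F2), the row $R=(r_1^\dagger,\dots,r_d^\dagger)$ is an isomorphism from $\mathcal F^d$ onto $\mathcal F\ominus\mathbb C\Omega$. As in Ref. [16], take its polar part $(U_1,\dots,U_d)=R(R^\dagger R)^{-1/2}$. Each $U_i$ raises the degree by one, and

$$U_i^\dagger U_j=\delta_{ij},\qquad\sum_iU_iU_i^\dagger=1-P_0,\qquad\|[s_j,U_i]P_n\|\le C\kappa^n .$$

The last bound follows from (2) and $B^{-1/2}=\frac2\pi\int_0^\infty(B+t^2)^{-1}dt$, because $B=R^\dagger R$ preserves the degree.

Let $\sigma(Y)=\sum_iU_iYU_i^\dagger$, a $*$-endomorphism with $\sigma(P_l)=P_{l+1}$. Put $K_n=\sigma^n(\mathcal L)-\mathcal L$. This operator changes the degree by at most one. Since $\|K_1P_l\|\le C\kappa^l$ and $K_n=\sum_{j<n}\sigma^j(K_1)$,

$$\|K_nP_l\|\le C\min(1,\kappa^{l-n}),\tag{7}$$

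uniformly over pencils with bounded coefficients.

With $K=P_0+K_1$, the inverse of $\mathcal L+K$ is $G_0=P_0+\sigma(G)$. Therefore $G-G_0=G_0KG=GKG_0$. Fix $\theta\in(\sqrt\kappa,1)$ and write

$$\Lambda=\theta^{\hat n},\qquad\hat G=\Lambda G\Lambda,\qquad\check K=\Lambda^{-1}K\Lambda^{-1}.$$

The operators $\check K$ and $\check K_n$ are compact by (7). Then $X=\hat G$ solves the quadratic equation

$$F(\mathcal L,X):=X-X_0-X_0\check KX=0,\qquad X_0=P_0+\theta^2\sigma(X),\tag{8}$$

in the Banach space of bounded operators on $\mathcal E$. Let $F_X$ denote the derivative in $X$.

**Lemma 2.** *(a) Let $\mathcal L_\nu$ be invertible pencils of fixed size, with bounded coefficients and bounded $|G_\nu|$. Then a subsequence of $(\mathcal L_\nu,\hat G_\nu)$ converges in norm, and $F_X$ is Fredholm at the limit.*

*(b) Invertibility of $F_X(\mathcal L,\hat G)$ is unaffected by $\mathcal L\to S\mathcal LS'$ with $S,S'\in GL_p$. It holds if both $\mathcal L_\pm=\Lambda^{\pm1}\mathcal L\Lambda^{\mp1}$ are invertible.*

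*Proof.* The blocks $P_m\hat GP_n$ are finite dimensional and have summable bounds by (3), which gives the subsequence.

By the two resolvent identities, $1+X\check K$ is the inverse of $1-X_0\check K$, also at the limit. Differentiating (8) and using $P_0\sigma(Y)=\sigma(Y)P_0=0$, we find

$$(1+X\check K)F_X(Y)=Y-\mathcal T(Y),\qquad\mathcal T(Y)=\theta^2(1+X\check K_1)\sigma(Y)(1+\check K_1X).$$

At $X=\hat G$ we have $1+GK_n=G\sigma^n(\mathcal L)$, so $(1+GK_1)\sigma(1+GK_n)=1+GK_{n+1}$. The same holds on the right. Hence the iterates telescope:

$$\mathcal T^n(Y)=\theta^{2n}(1+X\check K_n)\,\sigma^n(Y)\,(1+\check K_nX).$$

By (3) and (7),

$$\|X\check K_n\|+\|\check K_nX\|\le C\sum_l(l+1)^2\theta^{-l}\min(1,\kappa^{l-n})\le C(n+1)^3\theta^{-n}.$$

The term of $\mathcal T^n$ with compact factors on both sides is a compact map of $Y$. The other three terms have norm at most $C(n+1)^3\theta^n$. For a large fixed $n$, the essential norm of $\mathcal T^n$ is thus at most $1/2$. This bound passes to the limit and proves (a).

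For (b), the substitution conjugates $\mathcal T$ by $Y\mapsto S'^{-1}YS^{-1}$. If $\mathcal L_\pm$ are invertible, then $\mathcal T(Y)=\theta^2\mathcal L_+^{-1}\sigma(\mathcal L_+Y\mathcal L_-)\mathcal L_-^{-1}$. This is similar to $\theta^2\sigma$, whose norm is less than one. ∎

## IV. Singularities of polynomial Hamiltonians

A resolvent may diverge near the real axis. The divergence can always be absorbed into a change of basis, by an argument in the spirit of operator scaling [17].

**Lemma 3.** *For every invertible pencil there are $S,S'\in GL_p$ such that $|(S\mathcal LS')^{-1}|=1$ and the coefficients of $S\mathcal LS'$ are bounded by a constant depending only on $p$ and $(Q_{ij})$.*

*Proof.* The matrices $SGS'$ with $S,S'\in SL_p$ all have the same positive Fuglede-Kadison determinant, which bounds their operator norms from below. They lie in a finite-dimensional space, so $\inf|SGS'|>0$. Choose $G'$ within a factor of two of this infimum.

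For a unit vector $v$, multiply $G'$ on the right by $4^{p-1}vv^\dagger+\frac14(1-vv^\dagger)\in SL_p$. Near-minimality gives

$$\tfrac12|G'|\le4^{p-1}\sup_\phi\|\phi(G')v\|+\tfrac14|G'| .$$

Rescale so that $|G'|=1$. Then $\sup_\phi\|\phi(G')v\|\ge4^{-p}$, and likewise for row vectors.

Let $b',A_j'$ be the coefficients of $G'^{-1}$. Applying these lower bounds twice in (6) gives $16^{-p}\|A_j'\|\le C$. Applying them once in $b'G'=1+\sum_jA_j's_jG'$, with $|s_jy|\le C|y|$, bounds $b'$. ∎

*Proof of Theorem 3.* By linearization [18], there is a pencil $\mathcal L(z)$, affine in $z$, with the following property. For any bounded operators substituted for the $s_j$, it is invertible exactly when $z-\mathcal P$ is, and $(z-\mathcal P)^{-1}$ is a corner of its inverse.

Lemma 2(b) therefore applies for large $|z|$. By the analytic Fredholm theorem, $F_X(\mathcal L(z),\hat G(z))$ is invertible in the upper half-plane outside a discrete set. Choose $z_\nu\to x$ outside that set.

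Lemma 3 gives pencils $\mathcal M_\nu=t_\nu^{-1}S_\nu\mathcal L(z_\nu)S_\nu'$ to which Lemma 2(a) applies. The scalar $t_\nu\neq0$ lets us assume $(t_\nu,S_\nu,S'_\nu)\to0$. Consider

$$\mathcal V=\{(z,t,S,S',\mathcal M,X):\ t\mathcal M=S\mathcal L(z)S',\ F(\mathcal M,X)=0\}.$$

Along a subsequence, the corresponding points $\mathfrak p_\nu\in\mathcal V$ converge to a point $\mathfrak p$ at which $F_X$ is Fredholm. By Lyapunov-Schmidt reduction, $\mathcal V$ is near $\mathfrak p$ an analytic subset of a finite-dimensional complex manifold. We use the standard local theory of such sets [19].

By the implicit function theorem, $\mathcal V$ is near each $\mathfrak p_\nu$ a manifold with coordinates $(z,t,S,S')$, on which $X=\Lambda\mathcal M^{-1}\Lambda$. Let $\gamma$ be the normalized trace of the relevant corner of $t^{-1}P_0S'XSP_0$. Then $\gamma=g(z)$ near each $\mathfrak p_\nu$.

The germ of $\mathcal V$ at $\mathfrak p$ has finitely many irreducible components. One of them, $\mathcal V_0$, contains neighborhoods of infinitely many $\mathfrak p_\nu$. On $\mathcal V_0$, the function $t(z-x)$ is not identically zero. By the identity theorem, $dz\wedge d\gamma=0$ on its regular part where $t\ne0$.

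Choose a holomorphic arc $u\mapsto\mathfrak p(u)$ in $\mathcal V_0$ through $\mathfrak p$ that avoids, for $u\ne0$, the singular locus and the zeros of $t(z-x)$. Parametrize it so that $z=x+u^m$. Along the arc, $\gamma=f(u)$ is meromorphic.

At each point of the arc with $u\ne0$ we have $dz\ne0$, so $\gamma$ is locally a function of $z$ alone. Thus

$$\prod_{u^m=z-x}(\gamma-f(u))$$

vanishes on open subsets of $\mathcal V_0$ accumulating at $\mathfrak p$. After multiplication by a power of $t(z-x)$ it is holomorphic, so it vanishes on the irreducible germ. Evaluating near $\mathfrak p_\nu$, we find that $g$ equals one branch of $f((z-x)^{1/m})$ near $z_\nu$, and hence on a half-disc.

The statements about the measure follow from Stieltjes inversion and compactness of the spectrum. ∎

We also need an operator version when no rescaling is required.

**Corollary 4.** *Let $\mathcal L(z)=z-\mathcal H$ be a pencil with $\mathcal H$ Hermitian and $|G(z)|$ bounded for $\operatorname{Im}z>0$. For each real $x$ there are $m$ and an operator-valued $X(u)$, holomorphic near $0$, with $\hat G(x+u^m)=X(u)$ for small $u$ in the sector $0<\arg u<\pi/m$.*

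*Proof.* Repeat the argument with $\mathcal V=\{(z,X):F(\mathcal L(z),X)=0\}$. Now $\mathcal V_0$ is a curve, and $(x+u^m,X(u))$ is its normalization. ∎

## V. Analyticity of the density and the soft edge

Call $\mathcal H=\sum_jA_j\otimes s_j$, with Hermitian $A_j$, *regular* if $A_1$ is invertible and $G(z)=(z-\mathcal H)^{-1}$ satisfies

$$\tau(G(z))=g(z)1_p,\qquad\sup_{\operatorname{Im}z>0}|G(z)|<\infty .$$

The operator of Theorem 2 is regular with $p=1$, after relabeling so that $\lambda_1\ne0$. Indeed, (6) reads $|\lambda_1||G|^2\le C|G|$.

For the WSYK model we take $p=2$ and

$$\mathcal H=\begin{pmatrix}0&L\\L^\dagger&0\end{pmatrix}.\tag{9}$$

The symmetry $s_j\to-s_j$ for both $j$ gives $\tau(G_{12})=\tau(G_{21})=0$. The symmetry $s_2\to-s_2$ preserves degrees and exchanges $G_{11}\leftrightarrow G_{22}$ and $G_{12}\leftrightarrow G_{21}$. Since $k\neq0$, the matrix unit $\mathsf E_{12}$ is a combination of $A_1$ and $A_2$. Then (6) gives

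$$|G_{21}|^2\le C|G_{21}|,\qquad|G_{11}||G_{22}|\le C|G_{12}| .$$

So (9) is regular.

From now on $\mathcal H$ is regular. Write $\eta=\operatorname{Im}z>0$ and $I=-\operatorname{Im}g(z)$. By Corollary 4, $\hat G$ extends continuously to the real axis. Hence the spectral measure $\mu$ has a continuous density $\varrho$, which is even by the symmetry $s_j\to-s_j$. By (4),

$$\|\operatorname{Im}\hat G(z)\|\le CI .\tag{10}$$

Fix $x$ and $X(u)$ as in Corollary 4. Let $\Omega_1\in\mathcal E$ be the vacuum in the first component, and $f(u)=\langle\Omega_1,X(u)\Omega_1\rangle$. The next lemma plays the role of the uniqueness theorem for the free Dyson equation [20].

**Lemma 5.** *There is $\delta>0$ such that the following holds for small $u$ of any argument. If $z=x+u^m$ has $\eta>0$ and $\|X(u)-\hat G(z)\|\le\delta I$, then $f(u)=g(z)$.*

*Proof.* Let $\mathcal E_\pm$ be the spaces with norms $\|\zeta\|_\pm=\|\Lambda^{\mp1}\zeta\|$. Put $G'=\Lambda^{-1}X(u)\Lambda^{-1}$, which maps $\mathcal E_+$ to $\mathcal E_-$.

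*A flux inequality.* We have $\tau(G^\dagger G)=(I/\eta)1_p$. Taking norms in (5) with $i=1$ gives, for $\zeta$ of degree at most $j$,

$$I\|P_jG\zeta\|^2\le C\eta\|G\zeta\|^2=-C\operatorname{Im}\langle\zeta,G\zeta\rangle .$$

For general $\zeta\in\mathcal E_+$, let $\zeta''$ be its part of degree greater than $j$. By (3) and (4), both $\|P_jG\zeta''\|$ and $\sqrt{\eta/I}\,\|G\zeta''\|$ are at most $C\sum_{l>j}l^2\theta^l\|\zeta\|_+$. Also,

$$|\langle\zeta,(G'-G)\zeta\rangle|\le\delta I\|\zeta\|_+^2,\qquad\|P_j(G'-G)\zeta\|\le\theta^{-j}\delta I\|\zeta\|_+ ,$$

and $I$ is bounded. Given $\epsilon>0$, we can therefore choose $j$ and then $\delta$, independently of $z$, so that

$$I\|P_jG'\zeta\|^2\le-C\operatorname{Im}\langle\zeta,G'\zeta\rangle+\epsilon I\|\zeta\|_+^2 .\tag{11}$$

*A flux identity.* Let $\psi=G'\Omega_1$ and $y_n=\|P_n\psi\|^2$. For a word $w$ of length $n\ge1$, put $U_w=U_{w_1}\cdots U_{w_n}$ and $\zeta_w=U_w^\dagger K_n\psi\in\mathcal E_+$. The identities

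$$(z-\mathcal H)\psi=\Omega_1,\qquad G'\zeta_w=U_w^\dagger\psi$$

hold in the sector of Corollary 4, because there $\zeta_w=(z-\mathcal H)U_w^\dagger\psi$. By analytic continuation they hold for all small $u$.

Now $P_{<n}K_n\psi=-\Omega_1$, and $K_n+zP_{<n}$ is Hermitian. Hence

$$-\operatorname{Im}\sum_{|w|=n}\langle\zeta_w,G'\zeta_w\rangle=-\operatorname{Im}\big[\langle K_n\psi,\psi\rangle+f(u)\big]=-\operatorname{Im}f(u)-\eta\sum_{l<n}y_l .$$

*Square summability.* Suppose $\sum_ny_n=\infty$. Then the right-hand side is negative for all $n\ge n_0$, for some $n_0$. Summing (11) over the $\zeta_w$ and using (7), we get

$$y_{n+j}\le C\epsilon\sum_{l\ge-1}(\kappa/\theta)^{2l}y_{n+l},\qquad n\ge n_0 .$$

Let $\omega_n=\min(1,\theta^{2(n-n_1)})$. Then $\sum_n\omega_ny_n<\infty$ and $\omega_{n+j}\le\theta^{-2(l+1)}\omega_{n+l}$. Multiply by $\omega_{n+j}$ and sum over $n\ge n_0$. Since $\kappa<\theta^2$, a sufficiently small fixed $\epsilon$ gives

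$$\sum_n\omega_ny_n\le2\sum_{n<n_0+j}y_n .$$

Letting $n_1\to\infty$ gives a contradiction. So $\psi\in\mathcal E$, which forces $\psi=G(z)\Omega_1$. ∎

**Proposition 6.** *The density $\varrho$ is real analytic wherever it is positive. To the left of the upper edge $x_0=\|\mathcal H\|$, it equals $\sqrt{x_0-x}$ times a function analytic and positive at $x_0$.*

*Proof.* Suppose $\varrho(x)>0$, so that $I$ is bounded below near $x$. For $\omega^m=1$ and small $u$ in the sector, Lemma 5 applies to $\omega u$ and gives $f(\omega u)=f(u)$. So $g$ is a power series in $z-x$.

Next take $z=x_0+\epsilon$. The Chebyshev expansion approximates $G(z)$ by a polynomial in $\mathcal H$ of degree $n$, with error at most $C\epsilon^{-1}e^{-cn\sqrt\epsilon}$. The error is at most one for some $n=O(\epsilon^{-1/2}\log\epsilon^{-1})$. Write $\|G\|_2^2=\operatorname{Tr}\tau(G^2)=-p\,g'(z)$. Boundedness of $|G|$ and (F3) give, respectively,

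$$\|G\|_2^2\le Cn,\qquad\epsilon^{-1}=\|G\|\le Cn^{3/2}(\|G\|_2+1).$$

Thus $-g'(x_0+\epsilon)=\epsilon^{-1/2+o(1)}$. The first nonconstant term in the Puiseux series of $g$ at $x_0$ must then be $-c\sqrt{z-x_0}$ with $c>0$. In particular, $m$ is even.

By (10), $\operatorname{Im}X(u)=O(|u|^{m/2})$ throughout the sector. Varying $\arg u$ shows that the Taylor coefficients of $X$ of orders $1,\dots,m/2-1$ vanish. If $\omega^{m/2}=1$, then on the ray $z=x_0+\mathrm i\eta$,

$$\|X(\omega u)-X(u)\|=o(\sqrt\eta)=o(I).$$

Lemma 5 gives $f(\omega u)=f(u)$. So $g$ is a power series in $\sqrt{z-x_0}$. Its coefficients are real, since $g$ is real for $z>x_0$. Taking imaginary parts proves the claim. ∎

## VI. Absence of zeros and the hard edge

**Proposition 7.** *If $\mathcal H$ is regular and $\varrho(x)=0$, then $p\,\mu((x,\infty))$ is an integer.*

For $Q=0$, this corresponds to the band mass formula of Ref. [9]. We use a homotopy modeled on that of Julg and Valette [21]. It is carried out in weighted spaces, so that $x$ may belong to the spectrum.

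For $t\in[-1,1]^d$, define on $\mathcal F\otimes\mathcal F$

$$\pi_t(s_j)=s_j\otimes1+t_jD_j\otimes s_j-t_j^2D_jr_j\otimes1 .\tag{12}$$

For $d=1$, this is the recurrence of the Al-Salam-Chihara polynomials in their role as conditional orthogonal polynomials [22]. From here on, $\Lambda$, $P_n$, $r_i^\dagger$ and $\chi_i$ act on the first factor. Appendix A proves the following.

**Lemma 8.** *If $\max_j|t_j|<1$, then $\pi_t$ extends to a bounded homomorphism $\mathcal A\to B(\mathcal F)\otimes\mathcal A$, and $\|\Lambda\pi_t(y)\Lambda\|\le C_t|y|$. If all $t_j=t\in[0,1)$, then $P_0\pi_t(y)P_0=P_0\otimes T_t(y)$.*

*Proof of Proposition 7.* Let $\Gamma$ be a positively oriented circle, centered on the real axis, that crosses it at $x$ and at a point to the right of both $x$ and the spectrum. By (10), $\hat G(x)$ is Hermitian, so $\hat G$ is continuous on all of $\Gamma$.

*Winding numbers.* Let $\mathcal K$ be the compact operators on $\mathcal E$. A loop $J$ of invertible elements of $1+\mathcal K\otimes\mathcal A$ has the winding number

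$$\frac1{2\pi\mathrm i}\oint\operatorname{Tr}\tau(J^{-1}dJ),$$

defined by approximating with smooth loops of finite matrices over $\mathcal A$. It is additive and homotopy invariant [23]. It is an integer if the entries of $J$ are scalars.

Consider families $\mathcal M(z)=\mathcal L(z)\otimes1+V(z)$, where $\check V=\Lambda^{-1}V\Lambda^{-1}$ is continuous with values in $\mathcal K\otimes\mathcal A$. Call $\mathcal M$ *admissible* if $J_{\mathcal M}=1+\check V\hat G$ is invertible on $\Gamma$, and let $\mathrm w(\mathcal M)$ be its winding number. Admissibility and $\mathrm w$ are stable under small changes of $\check V$.

For $z\ne x$, $\mathcal M$ is invertible exactly when $J_{\mathcal M}$ is, and then

$$J_{\mathcal M}^{-1}=1-\check V\Lambda\mathcal M^{-1}\Lambda,\qquad\Lambda\mathcal M^{-1}\Lambda=\hat GJ_{\mathcal M}^{-1}.$$

So $\mathcal M$ is admissible whenever $\Lambda\mathcal M^{-1}\Lambda$ exists and is bounded on $\Gamma\setminus\{x\}$. By Lemma 8, $\mathcal L_t=\pi_t(\mathcal L)$ is admissible for $\max_j|t_j|<1$. Deforming $t$ to zero gives $\mathrm w(\mathcal L_t)=0$.

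*Removing the vacuum.* Take all $t_j=t\in[0,1]$ and put $\mathcal N_t=P_0+P_{\ge1}\mathcal L_tP_{\ge1}$. Let $Q_i=(Q_{i1},\dots,Q_{id})$. The relations (2) give $\pi_1(s_j)r_i^\dagger=r_i^\dagger\pi_{Q_i}(s_j)$. Hence $\mathcal N_1$ is the value at $\lambda=1$ of

$$P_0+\sum_ir_i^\dagger\,\mathcal L_{\lambda Q_i}\,\chi_i,\qquad0\le\lambda\le1 .$$

These families are admissible, since their inverses are $P_0+\sum_ir_i^\dagger\mathcal L_{\lambda Q_i}^{-1}\chi_i$. At $\lambda=0$ the entries are scalars. Therefore, for $t$ near $1$, the family $\mathcal N_t$ is admissible, $\mathrm w(\mathcal N_t)\in\mathbb Z$, and $\Lambda\mathcal N_t^{-1}\Lambda$ is uniformly bounded.

*The Schur complement.* By (12), $P_0\mathcal L_tP_0=z-t\mathcal H$, with $\mathcal H$ acting in the second factor. Also, $P_0\mathcal L_tP_{\ge1}=-(1-t^2)\sum_jA_jP_0a_j$. For $t<1$ near $1$, in blocks with respect to $P_0$ and $P_{\ge1}$,

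$$J_{\mathcal L_t}J_{\mathcal N_t}^{-1}=\Lambda^{-1}\mathcal L_t\mathcal N_t^{-1}\Lambda=\begin{pmatrix}z-t\mathcal H&(1-t^2)B_t(z)\\B'&1\end{pmatrix}.$$

Here $B'$ is constant, and $B_t$ is continuous on $\Gamma$ and uniformly bounded. Gaussian elimination shows that

$$\mathcal S_t(z)=z-t\mathcal H-(1-t^2)B_t(z)B'$$

is a loop of invertible elements of $M_p(\mathcal A)$. Its winding number is $-\mathrm w(\mathcal N_t)$, an integer.

For $z\ne x$, its inverse is the vacuum block of $\mathcal L_t^{-1}$, which equals $T_t(G(z))$. By (F4), $\operatorname{Im}\mathcal S_t>0$ on the open upper arc, $\mathcal S_t(\bar z)=\mathcal S_t(z)^\dagger$, and $\mathcal S_t>0$ at the right crossing point. Following the logarithm along both arcs, we find that the winding number equals

$$\operatorname{Tr}\tau\big[\mathbf 1_{(-\infty,0)}(\mathcal S_t(x))\big].$$

As $t\to1$, the Hermitian operators $\mathcal S_t(x)$ tend in norm to $x-\mathcal H$. Since $\mu$ has no atom at $x$, these integers tend to $p\,\mu((x,\infty))$. ∎

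*Proof of Theorem 2.* For $|x|<x_0$ we have $0<\mu((x,\infty))<1$. Proposition 7 with $p=1$ gives $\varrho(x)>0$. Proposition 6 and evenness finish the proof. ∎

*Proof of Theorem 1.* Take $\mathcal H$ from (9). By Proposition 7, an interior zero $x$ of $\varrho$ has $\mu((x,\infty))=1/2$. By evenness and continuity, this forces $\varrho(0)=0$. Suppose that this happens.

On the imaginary axis, $G_{11}$ and $G_{22}$ are anti-Hermitian. By (10), $\hat G(0)$ is therefore off-diagonal. The vectors $\xi_n=\lim_{\eta\to0}P_nG_{21}(\mathrm i\eta)\Omega$ have bounded norms. Since $zG_{11}-LG_{21}=1$, their formal sum satisfies $L\xi=-\Omega$.

Choose combinations $r_+,r_-$ of $r_1,r_2$ with

$$[r_+,\mathcal H]=\mathsf E_{12}Q^{\hat n},\qquad[r_-,\mathcal H]=\mathsf E_{21}Q^{\hat n}.$$

We have $[r_\pm,G]=G[r_\pm,\mathcal H]G$ and $r_\pm Q^{\hat n}=Q^{\hat n+1}r_\pm$. So a product of $n$ operators $r_\pm$ maps $G\Omega$ to a combination of terms

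$$G\,\mathsf E\,Q^{\hat n}G\cdots\mathsf E\,Q^{\hat n}G\,\Omega,$$

with one $\mathsf E_{12}$ for each $r_+$ and one $\mathsf E_{21}$ for each $r_-$. These terms converge degree by degree as $\eta\to0$, because $|Q|<\theta^2$. In the limit $G$ is off-diagonal, so the $(2,1)$ entry vanishes whenever $\mathsf E_{21}$ occurs.

Thus $\xi_n$ is annihilated by all products of length $n$ except $r_+^n$. These are $2^n-1$ independent linear conditions. The vector $e^{\otimes n}$, with $e=L\Omega$, also satisfies them, since $r_-e=0$. Hence $\xi_n=b_ne^{\otimes n}$ for some scalars $b_n$.

Let $[n]=(1-Q^n)/(1-Q)$ and $\ell=(1-k^2)/(1+k^2)\in[0,1)$. Then

$$\|e^{\otimes n}\|^2=[1]\cdots[n],\qquad Le^{\otimes n}=e^{\otimes(n+1)}+\ell\,[n]\,e^{\otimes(n-1)} .$$

The equation $L\xi=-\Omega$ becomes $\ell b_1=-1$ and $b_{n-1}+\ell[n+1]b_{n+1}=0$ for $n\ge1$. If $\ell=0$, this is impossible. Otherwise, for even $n$,

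$$\frac{\|\xi_{n+1}\|}{\|\xi_{n-1}\|}=\frac1\ell\sqrt{\frac{[n]}{[n+1]}}\longrightarrow\frac1\ell>1,$$

which contradicts boundedness.

So $\varrho>0$ on $(-x_0,x_0)$. By Proposition 6, $\varrho(x)/\sqrt{x_0^2-x^2}$ is even, positive and analytic on the closed interval. It is therefore an analytic function of $x^2$. Finally, $\varrho_W(E)=\varrho(\sqrt E)/\sqrt E$ and $E_0=x_0^2$. ∎

## VII. Outlook and conclusions

Several questions remain open. We have no closed expression for $E_0$ or $h$, and the $Q$-Laguerre values cannot be substituted for them. In the circular model, for example, $E_0\ge\|s_1\|^2/2=2/(1-Q)$. This exceeds the $Q$-Laguerre edge $4/(1-Q^3)$ when $Q+Q^2>1$.

Our constants are not uniform as $|Q|\to1$, so the results do not cover fixed $\hat q$ or the triple-scaling limit. With several charges, Theorem 3 applies, but we have not determined the exponents.

In conclusion, the single-charge double-scaled WSYK density is a positive analytic multiple of a Marchenko-Pastur density for every fixed $|Q|<1$ and $0<k\le1$. It has no gap, cusp or other interior singularity anywhere in this range, and its edge exponents are those of random matrix theory.

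## Appendix A. Estimates on the chord Hilbert space

The quadratic powers of $Q$ below also underlie the formulas for $\partial_i$ of Miyagawa and Speicher and of Yang [11]. We use a factorized form that gives bounds uniform in both degrees.

For a set $S$ of positions in a word $w$, let $w_S$ be the subword in those positions and $w\setminus S$ the remaining word. Define

$$\Delta_ve_w=\sum_{S:\,w_S=v}\ \prod_{a\in S,\ b\notin S,\ a<b}Q_{w_aw_b}\ e_{w\setminus S},\qquad\Delta\xi=\sum_v\Delta_v\xi\otimes e_v .$$

Given bounded operators $\beta_1,\dots,\beta_d$ on $\mathcal F$, define $\Theta_\beta$ by $\Theta_\beta(\Omega\otimes\xi)=\Omega\otimes\xi$ and

$$\Theta_\beta(a_j^\dagger\otimes1)=(a_j^\dagger\otimes1+D_j\otimes\beta_j)\Theta_\beta .$$

Since $a_iD_j=Q_{ij}D_ja_i$, the operators $a_j^\dagger\otimes1+D_j\otimes\beta_j$ have the same exchange relations with $a_i\otimes1$ as $a_j^\dagger\otimes1$. By induction on the length, $\Theta_\beta$ commutes with $a_i\otimes1$. Therefore

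$$\Theta_\beta(s_j\otimes1)=(s_j\otimes1+D_j\otimes\beta_j)\Theta_\beta .\tag{A1}$$

Iterating the defining recursion, and the corresponding one for the inverse, gives, with $l=|v|$,

$$\Theta_\beta=\sum_v\Delta_v\otimes\beta_{v_1}\cdots\beta_{v_l},\qquad\Theta_\beta^{-1}=\sum_v(-1)^l\prod_{a<b}Q_{v_av_b}\ \Delta_v\otimes\beta_{v_l}\cdots\beta_{v_1}.$$

Taking $\beta=a^\dagger$ shows that $\Delta a_i=(a_i\otimes1)\Delta$. Also, $(P_0\otimes1)\Delta\xi=\Omega\otimes\xi$. These two identities say that $\Delta$ is the adjoint of concatenation. By (F3), $\|(P_m\otimes P_n)\Delta\|\le C$.

The coefficient of $e_v$ is extracted by $l$ operators $\chi_i$, so $\|\Delta_v\|\le C^l$ by (F2). It follows that

$$\text{the part of }\Theta_\beta^{-1}\text{ with }|v|=l\text{ has norm at most }C^l\kappa^{l(l-1)/2}.\tag{A2}$$

*Proof of Lemma 1.* Fix $i$, and put

$$\mathsf C e_w=\sum_{w=w'iw''}e_{w'}\otimes e_{w''},\qquad\beta_j=Q_{ij}a_j^\dagger,\qquad\beta_j'=Q_{ij}a_j .$$

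Sorting the terms of $\Delta e_w$ by the last position outside $S$ gives $(\chi_i\otimes1)\Delta=\Theta_\beta\mathsf C$. Separating annihilation before and after the cut gives

$$\mathsf Cs_j\xi=(s_j\otimes1+D_j\otimes\beta_j')\mathsf C\xi+\delta_{ij}\Omega\otimes\xi .$$

By (A1), $\Theta_{\beta'}\partial_i$ obeys the same recursion, and both maps annihilate $\Omega$. Hence

$$\partial_i=\Theta_{\beta'}^{-1}\,\Theta_\beta^{-1}\,(\chi_i\otimes1)\,\Delta .$$

The $l$th part of $\Theta_\beta^{-1}$ changes the two degrees by $(-l,l)$, and that of $\Theta_{\beta'}^{-1}$ by $(-l,-l)$. Both series converge absolutely by (A2), and the blocks of $\Delta$ are uniformly bounded. This is the claimed estimate. ∎

*Proof of Lemma 8.* Let $\Theta=\Theta_\beta$ with $\beta_j=t_ja_j^\dagger$, and $|t|=\max_j|t_j|$. The $l$th part of $\Theta$ is a block of $\Delta$, followed by a diagonal operator of norm at most $|t|^l$ and a concatenation. Its norm is at most $C|t|^l$. Together with (A2), this makes $\Theta$ boundedly invertible.

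We have $a_j(e_v\xi)=(a_je_v)\xi+(D_je_v)(a_j\xi)$, where products denote concatenation. Since $\Delta$ is the adjoint of concatenation, we also have $(1\otimes a_j)\Delta=(r_j\otimes1)\Delta$ and $(D_j\otimes D_j)\Delta=\Delta D_j$. These identities give

$$(D_j\otimes a_j)\Theta=t_j(D_jr_j\otimes1)\Theta+\Theta(D_j\otimes a_j).\tag{A3}$$

The adjoint of (A1) reads $(\Theta^\dagger)^{-1}(s_j\otimes1)\Theta^\dagger=s_j\otimes1+t_jD_j\otimes a_j$. Conjugating by $\Theta$ and using (A1) and (A3) yields (12). Thus

$$\pi_t(y)=Z(y\otimes1)Z^{-1},\qquad Z=\Theta(\Theta^\dagger)^{-1}.$$

This is a bounded homomorphism. Its range lies in $B(\mathcal F)\otimes\mathcal A$, because the images of the generators do.

Choose $\theta'$ with $\max(\theta,|t|)<\theta'<1$. All the series above remain absolutely convergent after conjugation by $\theta'^{\pm\hat n}$. Hence

$$\|\Lambda\pi_t(y)\Lambda\|\le C_t\|\theta'^{\hat n}y\,\theta'^{\hat n}\|\le C_t|y|$$

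by (3).

Finally, $\Theta^\dagger$ fixes every $\xi\otimes\Omega$, and $\Theta$ fixes $\Omega\otimes\Omega$. If all $t_j=t$, then

$$P_0\pi_t(y)(\Omega\otimes\Omega)=P_0\Theta(y\Omega\otimes\Omega)=\Omega\otimes t^{\hat n}y\Omega .$$

Since $\tau$ is faithful, the vacuum block equals $T_t(y)$. ∎
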